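\documentclass[10pt,conference]{IEEEtran}

\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage{amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\It}{I_P^{(t)}}
\newcommand{\cH}{\mathcal{H}}

\begin{document}

\title{When Are Information-Theoretic Moment Bounds Finite? A Phase Transition at the\\ Chi-Square Information}
\author{Claude}
\date{Autonomous unpublished manuscript}


\maketitle

\begin{abstract}
All moments of the generalization error can be bounded through the power information of order $t>1$ between the training set and the hypothesis, where $t=2$ gives the chi-square information. We determine which learning problems admit an algorithm for which these bounds are finite, and how many samples it needs. On a countable domain, a statistical task can be solved with power information that is finite under every distribution exactly when it can be solved replicably, if $t<2$, and exactly when it can be solved with pure differential privacy, if $t\geq 2$. For binary classes of bounded Littlestone dimension and representation dimension $D$, learning with bounded power information takes $\Theta(1)$ samples for $t<2$, $\Theta(\log D)$ samples for $t=2$, and $\Theta(D^{\log(t-1)/\log t})$ samples for $t>2$. These results follow from a sharp estimate of how many data distributions an algorithm with bounded power information can tell apart. We also show that bounded mutual information can always be converted into bounded power information of any order below two, at an exponential cost in samples that cannot be avoided.
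\end{abstract}

\section{Introduction}

A learning algorithm generalizes if its output depends only weakly on its training set. Russo and Zou~\cite{RZ} and Xu and Raginsky~\cite{XR} made this principle quantitative by bounding the expected generalization error through mutual information. Work on the subject has since followed two lines.

The first line uses stronger measures of dependence to obtain stronger conclusions. Tail bounds have been derived from R\'enyi divergences, $f$-divergences, maximal leakage and moments of the information density~\cite{EGI,HD,LFG}. Aminian, Toni and Rodrigues~\cite{ATR} bounded every moment of the generalization error through the power information of order $t$, with emphasis on the chi-square case $t=2$. They compared different orders and cautioned that these measures may be infinite. They also noted that their mutual information argument does not appear to go beyond the second moment.

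The second line asks which problems have a learner for which such a bound says anything~\cite{BMNSY}. For mutual information and binary classification, the answer is the classes of finite Littlestone dimension~\cite{LM,PNG,MSS}. Moran, Schefler and Shafer~\cite{MSS}, building on~\cite{ALMM,BGH,KKMV}, arranged the known equivalences in two families. The notions in the first family compare the posterior with a prior that may depend on the data distribution, and are equivalent to approximate differential privacy and replicability. Those in the second use one prior for all distributions, and are equivalent to pure differential privacy.

In this paper we answer the question of the second line for the bounds of~\cite{ATR}. The prior in power information is the law of the output, which depends on the data distribution, so one would expect it to belong to the first family. This turns out to be true only for $t<2$. From the chi-square information onwards, finiteness alone forces a distribution-independent prior to exist. We are not aware of earlier work that identifies this threshold or the rates that accompany it.

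The paper makes four contributions.
\begin{enumerate}
\item We determine how many data distributions an algorithm with $n$ samples and bounded power information can tell apart. The logarithm of this number is infinite for $t\leq 2-1/n$, is $2^{n+O(\log n)}$ for $t=2$, and is $\Theta(n^{\log t/\log(t-1)})$ for $t>2$.
\item We classify all $f$-informations of superlinear growth by the tasks that can be solved while keeping them finite.
\item We find the sample complexity of learning any binary class with bounded power information, up to a factor polynomial in its Littlestone dimension.
\item We convert any algorithm with bounded mutual information into one to which all the moment bounds of~\cite{ATR} with $t<2$ apply, and prove that an exponential overhead is necessary.
\end{enumerate}

Throughout, logarithms are natural, $[K]=\{1,\dots,K\}$, $x_+=\max(x,0)$, and $\TV$ is the total variation distance. The symbol $\perp$ denotes a default output. Subscripts on constants and on $\Theta(\cdot)$ list the parameters on which they depend.

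\section{Problem Formulation}

The data space $\mathcal{Z}$ is countable and the hypothesis space $\mathcal{W}$ is standard Borel. An algorithm $A$ with $n$ samples is a Markov kernel $P_{W|S}$ from $\mathcal{Z}^n$ to $\mathcal{W}$. The training set $S=(Z_1,\dots,Z_n)$ is drawn i.i.d.\ from an arbitrary unknown distribution $\mu$, and $P_W^\mu$ is the resulting law of $W$. For a loss $\ell$, the population risk is $L_P(w,\mu)=\E_{Z\sim\mu}[\ell(w,Z)]$ and the generalization error is
\[
\mathrm{gen}=L_P(W,\mu)-\frac1n\sum_{i=1}^n\ell(W,Z_i).
\]

For a continuous convex $f:[0,\infty)\to\mathbb{R}$ with $f(1)=0$, the $f$-information is
\[
I_f(W;S)=\E_{P_W^\mu\otimes P_S}\left[f\left(\frac{dP_{W,S}}{d(P_W^\mu\otimes P_S)}\right)\right].
\]
It obeys the data processing inequality and, for a fixed input law, is convex in the kernel. The choice $f(x)=x\log x$ gives the mutual information $I(W;S)$. The choice $f(x)=x^t-1$ with $t>1$ gives the power information $\It(W;S)$, and $I_{\chi^2}=I_P^{(2)}$. For discrete outputs,
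\begin{equation}\label{eq:discrete}
1+\It(W;S)=\sum_{w}\frac{\E[P_{W|S}(w|S)^t]}{\E[P_{W|S}(w|S)]^{t-1}},
\end{equation}
where the sum is over outputs of positive probability. For a deterministic algorithm this equals $\sum_w P_W^\mu(w)^{2-t}$.

We always write $q=t/(t-1)$. If the loss is $\sigma$-subgaussian and $mq>2$ is an integer, then \cite[Theorem~2]{ATR} states that
\begin{equation}\label{eq:ATR}
|\E[\mathrm{gen}^m]|\leq\sigma^m\Big(\frac{mq}{n}\Big)^{\frac m2}e^{m/e}\big(1+\It(W;S)\big)^{\frac1t}.
\end{equation}
Since $\mu$ is unknown, we study two requirements on an algorithm.
\begin{itemize}
\item $A$ has \emph{finite $f$-information} if $I_f(W;S)<\infty$ for every $\mu$. No uniform bound is required.
\item $A$ has \emph{bounded power information} if
\[
R_t(A)\triangleq\sup_\mu\,\log\big(1+\It(W;S)\big)<\infty .
\]
\end{itemize}

To measure how much an algorithm can learn, we view it as a channel from $\mu$ to $W$. A \emph{$\gamma$-code of size $K$} consists of distributions $\mu_1,\dots,\mu_K$ and disjoint measurable sets $E_1,\dots,E_K\subseteq\mathcal{W}$ with $P_W^{\mu_j}(E_j)\geq\gamma$ for all $j$. The \emph{code size} $K_\gamma(A)$ is the supremum of such $K$.

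We also use two standard notions of stability.
\begin{itemize}
\item $A$ is \emph{$\rho$-replicable}~\cite{ILPS} if it can be realized as $W=a(S,U)$, with a seed $U$ independent of the data, so that $\Pr[a(S,U)\neq a(S',U)]\leq\rho$ for every $\mu$. Here $S'$ is an independent copy of $S$.
\item $A$ is \emph{$(\epsilon_0,\delta)$-differentially private}~\cite{DMNS} if $P_{W|S=s}(E)\leq e^{\epsilon_0}P_{W|S=s'}(E)+\delta$ for all $E$ and all $s,s'$ that differ in one sample. It is \emph{purely private} if this holds with $(\epsilon_0,\delta)=(1,0)$.
\end{itemize}

\section{Bounding the Code Size of a Learning Algorithm}

Our first result concerns a general $f$. It says exactly when finite information limits the code size.

\begin{theorem}\label{thm:threshold}
Fix $f$ and $n\geq1$. There exists an algorithm with $n$ samples, finite $f$-information, and $K_\gamma(A)=\infty$ for some $\gamma>0$, if and only if
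\[
f(x)=O\big(x^{2-1/n}\big)\quad\text{as }x\to\infty .
\]
\end{theorem}
\begin{proof}
See Appendix~\ref{app:threshold}.
\end{proof}

For power information we can be quantitative. Let $\Lambda_t(n,R)$ be the supremum of $\log K_{1/4}(A)$ over all spaces $\mathcal{Z},\mathcal{W}$ and all algorithms with $n$ samples and $R_t(A)\leq R$. For $t>2$ put
\[
\kappa=\frac{\log q}{\log(t-1)}=\frac{\log t}{\log(t-1)}-1 .
\]

\begin{theorem}\label{thm:law}
For each $t>1$ there is $R_0$ such that the following hold for all $n\geq1$ and $R\geq R_0$.
\begin{enumerate}
\item[(a)] If $t<2$, then $\Lambda_t(n,R)=\infty$ if and only if $n\geq 1/(2-t)$.
\item[(b)] If $t=2$, then, for an absolute constant $C$,
\[
R-\log4\leq\frac{\Lambda_2(n,R)}{2^n-1}\leq R+Cn\log(n+1).
\]
\item[(c)] If $t>2$, then $\Lambda_t(n,R)=\Theta_t\big((n+R)\,n^{\kappa}\big)$.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:law}.
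\end{proof}

The formula $\sum_wP_W^\mu(w)^{2-t}$ explains why $t=2$ is special. When $t<2$, a sufficiently rare output costs almost nothing. When $t\geq2$, it costs at least one, however rare it is. A randomized algorithm can lower this cost by also emitting the output, with smaller probability, on training sets that carry less evidence for it. Those emissions must be masked in turn, and the process ends only when the output is emitted on no evidence at all. The probabilities reached at that point form a distribution-independent prior. The rates in (b) and (c) measure how small they can be.

The next proposition turns this description into an algorithm. It gives the lower bound in (c), and it is the main component of our learners.

\begin{proposition}\label{prop:select}
Let $t\geq2$ and $0<\beta\leq1/4$. Put $\phi_2(n)=2^{n/2}$, and $\phi_t(n)=n^\kappa$ for $t>2$. There are $c_t>0$ and $n_0=n_0(t,\beta)$ with the following property. If $n\geq n_0$, $r\geq0$ and
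\[
\log K\leq c_t\,(n+r)\,\phi_t(n),
\]
then there is an algorithm from $[K]^n$ to $[K]\cup\{\perp\}$ such that
\begin{enumerate}
\item[(i)] a symbol that occurs at least $0.7n$ times in the input is output with probability $1-2\beta$;
\item[(ii)] $1+\It(W;S)\leq2^{t+1}+\beta^{2-t}+5e^{tr}$ for every $\mu$.
\end{enumerate}
\end{proposition}
\begin{proof}
See Appendix~\ref{app:select}.
\end{proof}

\section{From Code Sizes to Learnability}

A \emph{task} assigns to every $\mu$ a measurable set $G_\mu\subseteq\mathcal{W}$ of acceptable outputs. It is \emph{solvable} with a given property if, for every $\beta>0$, some algorithm with that property has $P_W^\mu(G_\mu)\geq1-\beta$ for all $\mu$. It is \emph{replicably solvable} if that algorithm can be taken to be $\beta$-replicable.

\begin{theorem}\label{thm:tasks}
Suppose that $f(x)/x\to\infty$ as $x\to\infty$.
\begin{enumerate}
\item[(a)] If $f(x)=O(x^t)$ for some $t<2$, a task is solvable with finite $f$-information if and only if it is replicably solvable.
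\item[(b)] Otherwise, a task is solvable with finite $f$-information if and only if it is solvable with pure privacy.
\end{enumerate}
In both cases the algorithms can be chosen so that $\sup_\mu I_f(W;S)<\infty$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:tasks}.
\end{proof}

We now turn to sample complexity in binary classification. Let $\mathcal{X}$ be countable, let $\mathcal{Z}=\mathcal{X}\times\{0,1\}$ and $\mathcal{W}=\{0,1\}^{\mathcal{X}}$, and let $\ell$ be the zero-one loss. An algorithm is an \emph{$\epsilon$-learner} for a countable class $\cH\subseteq\mathcal{W}$ if
\[
\E[L_P(W,\mu)]\leq\inf_{h\in\cH}L_P(h,\mu)+\epsilon\quad\text{for every }\mu .
\]
Let $d$ be the Littlestone dimension of $\cH$, that is, its optimal mistake bound in online learning~\cite{Lit}. Let
\[
D=\inf_Q\ \sup_{h\in\cH,\ \nu}\ \log\frac{1}{Q\{w:\nu(w\neq h)\leq1/4\}},
\]
where $Q$ and $\nu$ are distributions on $\mathcal{W}$ and $\mathcal{X}$. Up to an additive constant, $D$ is the representation dimension of Beimel, Nissim and Stemmer~\cite{BNS}. At constant accuracy it gives the sample complexity of purely private learning up to constant factors. Define
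\[
\psi_t(D)=\begin{cases}
1,&1<t<2,\\
\log(2+D),&t=2,\\
(1+D)^{\log(t-1)/\log t},&t>2.
\end{cases}
\]

\begin{theorem}\label{thm:class}
Let $t>1$.
\begin{enumerate}
\item[(a)] If $d$ and $\psi_t(D)$ are finite, then for every $\epsilon\in(0,1)$ there is an $\epsilon$-learner with $R_t(A)\leq C_{t,\epsilon}$ that uses at most $C_{t,\epsilon}\,\mathrm{poly}(d)\,\psi_t(D)$ samples.
\item[(b)] For every $a>0$, a $\frac18$-learner with $n$ samples and $R_t(A)\leq an$ must have $n\geq c_{t,a}\,\psi_t(D)$, where $c_{t,a}>0$.
\item[(c)] If $D=\infty$ and $t>2-1/n$, every $\frac18$-learner with $n$ samples has $\It(W;S)=\infty$ under some $\mu$.
\item[(d)] The class has an $\epsilon$-learner with finite power information of order $t$ for every $\epsilon>0$ if and only if $d<\infty$, when $t<2$, and if and only if $D<\infty$, when $t\geq2$.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:class}.
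\end{proof}

\begin{remark}
In the worst case over $\mu$, the high-probability bound of \cite[Theorem~4]{ATR} is at least of order $\sqrt{R_t(A)/n}$. It is therefore vacuous unless $R_t(A)=O(n)$. For bounded $d$, parts (a) and (b) show that the sample size at which this bound can first be nonvacuous is, up to constants, already enough to make the information constant.
\end{remark}

We finally return to the question of whether mutual information can deliver higher moments. It can, if the algorithm may be replaced by one with nearly the same output law.

\begin{proposition}\label{prop:MI}
Let $1<t<2$.
\begin{enumerate}
\item[(a)] Suppose that $A$ uses $n$ samples and has $I(W;S)\leq B$ for all $\mu$. For every $\beta\in(0,1)$ there is an algorithm with
\[
N\leq\frac{n}{2-t}\,e^{C(B+1)/\beta}
\]
samples which, for every $\mu$, has $\It(W;S)\leq4$ and an output law within total variation $\beta$ of that of $A$. The constant $C$ is absolute.
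\item[(b)] Fix an integer $n>q$. For all large $B$ there is an $A$ as in (a) with the following property. Any algorithm with bounded power information of order $t$, whose output law is within $1/2$ of that of $A$ for every $\mu$, needs at least $e^{B/(3n)}$ samples.
\end{enumerate}
\end{proposition}
\begin{proof}
See Appendix~\ref{app:MI}.
\end{proof}

With $t=3/2$, the algorithm in (a) satisfies \eqref{eq:ATR} for every $m\geq1$ and every subgaussian loss, with last factor at most $5^{2/3}$. The next section shows that no such conversion exists for $t\geq2$, at any sample size.

\section{Worked Example}

For a prime $p$, let $\cH_p$ consist of the indicators of the lines $y=ax+b$ in the plane $\mathbb{F}_p^2$. Feldman and Xiao~\cite{FX} showed that $d=2$ and $D=\Theta(\log p)$. Fix $\epsilon\leq1/8$ and a sufficiently large constant budget for $R_t(A)$. Theorem~\ref{thm:class} gives the following sample complexities.

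\begin{center}
\begin{tabular}{ll}
\hline
Requirement & Samples\\
\hline
bounded $\It$, $1<t<2$ & $\Theta(1)$\\
bounded $I_{\chi^2}$ & $\Theta(\log\log p)$\\
bounded $I_P^{(3)}$ & $\Theta\big((\log p)^{\log_32}\big)$\\
bounded $I_P^{(4)}$ & $\Theta\big((\log p)^{\log_43}\big)$\\
pure privacy, from \cite{FX} & $\Theta(\log p)$\\
\hline
\end{tabular}
\end{center}

Now take the disjoint union of these planes over all primes. Let $\cH$ be the union of the classes $\cH_p$, each extended by zero. Two positive examples determine the target, so $d=2$ still holds, while $D=\infty$. This class has accurate learners with bounded power information of any given order below two, and hence with bounded mutual information. Yet every $\frac18$-learner, whatever its sample size, has $I_{\chi^2}(W;S)=\infty$ under some distribution.

A footnote in~\cite{ATR} suggests that the density ratio is automatically bounded on countable spaces. The example shows that it need not be, and that changing the learner does not help.

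\section{Conclusion}

The order $t$ in the moment bounds decides which problems they can be applied to. Orders below two reach the same tasks as mutual information. The chi-square information and all higher orders reach only the tasks solvable with pure privacy, although they can require far fewer samples than pure privacy does.

Our lower bounds limit what these information measures can certify, and do not say that the learners fail to generalize. They use mixtures of distributions, so they do not apply if information is constrained only under realizable distributions. That case remains open, as do the optimal dependence on $d$ in Theorem~\ref{thm:class} and the lower-order term in Theorem~\ref{thm:law}(b).

\appendices

\section{Proof of Theorem~\ref{thm:threshold}}\label{app:threshold}

We first pass from finite information to uniformly bounded information.

\begin{lemma}\label{lem:baire}
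If $A$ has finite $f$-information, there are $\eta>0$ and an algorithm $\tilde A$ with $n$ samples whose $f$-information is bounded uniformly in $\mu$ and whose kernel satisfies $\tilde P_{W|S}\geq\eta^nP_{W|S}$.
\end{lemma}
\begin{proof}
The distributions on $\mathcal{Z}$ form a complete metric space under $\TV$. Both $P_{W,S}$ and $P_W^\mu\otimes P_S$ depend continuously on $\mu$, and $f$-divergences are lower semicontinuous. Hence the sets $\{\mu:I_f(W;S)\leq B\}$, $B=1,2,\dots$, are closed, and they cover the space. By Baire's theorem one of them contains a ball. It therefore contains $(1-\eta)\mu_0+\eta\mu$ for some $\mu_0$, some $\eta>0$, and all $\mu$.

Let $\tilde A$ keep each sample independently with probability $\eta$, replace the others by independent draws from $\mu_0$, and run $A$. By data processing, its $f$-information is at most $B$. It keeps all the samples with probability $\eta^n$.
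\end{proof}

The next lemma is the main step. It produces one vector $(p_k)$ that must satisfy an inequality at every scale $M$. We use the formula for $I_f$ without requiring $f(1)=0$, which only shifts it by a constant. For $0\leq k\leq n$, let $c_k$ be the number of partitions of $n+1$ objects into $n+1-k$ classes, so that $c_k\geq1$ and $\sum_kc_k\leq(n+1)!$. For $M>n$ put
\[
\pi_M(k)=c_k\,M^{-n}\prod_{i=1}^{n-k}(M-i).
\]

\begin{lemma}\label{lem:mixture}
Let $f\geq0$ be convex. Suppose that $A$ has $I_f(W;S)\leq B$ for all $\mu$ and has a $\gamma$-code of size $K>n$. Then there are $p_0,\dots,p_n\in[0,1]$, with $p_n\geq\gamma$ and $p_0\leq1/(K-n)$, such that for every integer $M$ with $n<M\leq K$,
\begin{equation}\label{eq:mixture}
M\,\bar p_M\sum_{k=0}^n\pi_M(k)\,f\Big(\frac{p_k}{\bar p_M}\Big)\leq B,
\end{equation}
where $\bar p_M=\sum_k\pi_M(k)p_k$.
\end{lemma}
\begin{proof}
Let $\theta_1,\dots,\theta_M$ be uniformly random distinct elements of $[K]$. Independently, let $L=(L_1,\dots,L_n)$ be uniform on $[M]^n$. Given $\theta$ and $L$, draw $Z_i\sim\mu_{\theta_{L_i}}$ independently and run $A$. Set $Y=l$ if $W\in E_{\theta_l}$, and $Y=0$ if there is no such $l$.

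Given $\theta$, the samples are i.i.d.\ from $\frac1M\sum_l\mu_{\theta_l}$, and $L\to S\to W\to Y$ is a Markov chain. So the $f$-information between $L$ and $Y$ is at most $B$ for every $\theta$. Averaging the kernel over $\theta$ gives $I_f(Y;L)\leq B$.

Fix $l\in[M]$ and partition the $n+1$ entries of $(l,L_1,\dots,L_n)$ into classes of equal entries. The map $\theta$ assigns uniformly random distinct codewords to these classes. Hence $\Pr[Y=l\mid L]$ is a function of the partition alone, and this function depends on neither $l$ nor $M$.

Let $k$ be $n+1$ minus the number of classes. Each partition with a given $k$ arises from exactly $\prod_{i=1}^{n-k}(M-i)$ values of $L$. Thus $k$ has law $\pi_M$, and the partition is uniform given $k$. It follows that $p_k\triangleq\Pr[Y=l\mid k]$ depends on neither $l$ nor $M$, and that $\Pr[Y=l]=\bar p_M$.

If $k=n$, all samples come from $\mu_{\theta_l}$, so $p_n\geq\gamma$. If $k=0$, then given $\theta_{L_1},\dots,\theta_{L_n}$ and $W$, the index $\theta_l$ is uniform on $K-n$ values. The sets $E_j$ are disjoint, so $p_0\leq1/(K-n)$. Finally, dropping the term $Y=0$ gives
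\[
B\geq\sum_{l=1}^M\bar p_M\,\E\left[f\Big(\frac{\Pr[Y=l\mid L]}{\bar p_M}\Big)\right],
\]
and Jensen's inequality conditional on $k$ gives \eqref{eq:mixture}.
\end{proof}

\emph{Necessity.} Subtracting a supporting line at $1$ changes neither $I_f$ nor the growth condition. So assume that $f\geq0$ and that $f$ is nondecreasing on $[1,\infty)$. Lemma~\ref{lem:baire} gives $K_{\gamma\eta^n}(\tilde A)\geq K_\gamma(A)$, so it suffices to prove the following claim.

\smallskip\noindent
$(\ast)$ If, for fixed $B$ and $\gamma>0$, the algorithms with $n$ samples and $\sup_\mu I_f\leq B$ have $\gamma$-codes of unbounded size, then $f(x)=O(x^{2-1/n})$.
\smallskip

Apply Lemma~\ref{lem:mixture} with $K\to\infty$ and pass to a convergent subsequence of the vectors $(p_k)$. The limit has $p_0=0$ and $p_n\geq\gamma$. It satisfies \eqref{eq:mixture} for every $M>n$, because $f$ is continuous and $\bar p_M\geq\gamma M^{-n}$.

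Let $k\geq1$ be the least index with $p_k>0$. As $M\to\infty$ we have $\pi_M(j)\sim c_jM^{-j}$ for each $j$, and so $\bar p_M\sim c_kp_kM^{-k}$. Put $x_M=p_k/\bar p_M\sim M^k/c_k$. The $k$th term of \eqref{eq:mixture} gives
\[
f(x_M)\leq\frac{B}{M\bar p_M\pi_M(k)}=O(M^{2k-1})=O\big(x_M^{2-1/k}\big).
\]
Since $x_{M+1}/x_M\to1$, $f$ is nondecreasing on $[1,\infty)$, and $k\leq n$, this proves $(\ast)$.

\emph{Sufficiency.} Let $\mathcal{Z}$ be infinite. The \emph{unanimity rule} outputs $Z_1$ if $Z_1=\dots=Z_n$, and $\perp$ otherwise. Point masses give $1$-codes of every size. For $1\leq t\leq2-1/n$, \eqref{eq:discrete} gives
\begin{equation}\label{eq:unanimity}
1+\It(W;S)\leq1+\sum_z\mu(z)^{n(2-t)}\leq2 .
\end{equation}
If $f(x)\leq C(1+x^{2-1/n})$, it follows that $I_f(W;S)\leq3C$ for every $\mu$. \qed

\section{Proof of Theorem~\ref{thm:law}}\label{app:law}

Part (a) follows from \eqref{eq:unanimity} and $(\ast)$. In both upper bounds below, we associate with a vector $(p_k)$ the function
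\[
G(x)=\max_{0\leq k\leq n}p_k\,x^{-k},\qquad x\geq1 .
\]

\subsection{Upper bound for $t=2$}

Consider a $\gamma$-code of size $K>n$. Lemma~\ref{lem:mixture} with $f(x)=x^2$ gives
\[
M\sum_k\pi_M(k)p_k^2\leq e^R\sum_k\pi_M(k)p_k .
\]
For $M\geq2n$ we have $2^{-n}M^{-k}\leq\pi_M(k)\leq c_kM^{-k}$. Put $C_1=e^R2^n(n+1)!$ and $H=G/C_1$. Taking $M=x^2$, we obtain
\[
H(x^2)\geq x^2H(x)^2
\]
for every integer $x\geq1$ with $2n\leq x^2\leq K$. By induction, $H(x^{2^i})\geq(x^iH(x))^{2^i}$ as long as $x^{2^i}\leq K$. Since $H(x)\geq\gamma x^{-n}/C_1$, the case $i=n$ reads
\begin{equation}\label{eq:squaring}
G(x^{2^n})\geq1/\Gamma,\qquad\Gamma\triangleq C_1^{2^n-1}\gamma^{-2^n}.
\end{equation}

Choose $x=\lfloor\Gamma^{2^{-n}}\rfloor+1$. Then $x^2\geq C_1\geq2n$ and $\Gamma<x^{2^n}\leq2^{2^n}\Gamma$. Suppose that $K\geq x^{2^n}+n$. Then $p_0\leq x^{-2^n}$, so $G(x^{2^n})\leq x^{-2^n}<1/\Gamma$, which contradicts \eqref{eq:squaring}. Hence $K\leq2x^{2^n}$, and
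\[
\log K\leq(2^n-1)\log C_1+2^n\log(2/\gamma)+\log2 .
\]
Setting $\gamma=1/4$ gives the bound.

\subsection{Lower bound for $t=2$}

Let $r=R-\log4\geq0$, $a_j=r(2^j-1)+j$, and $K=\lfloor e^{a_n}\rfloor$. For $y\in[K]$, let $T_y$ be the largest $k\geq0$ with $Z_1=\dots=Z_k=y$, and put $u_y=\exp(-a_{n-T_y})$. All but at most one $y$ have $T_y=0$, so $\sum_yu_y\leq2$. Output $y$ with probability $u_y/2$, and $\perp$ with the remaining probability. Point masses give a $\frac12$-code of size $K$, and $\log K\geq r(2^n-1)$.

Write $p=\mu(y)$. Since $\Pr[T_y\geq n-j]=p^{n-j}$,
\[
\E[u_y^2]\leq\sum_{j=0}^ne^{-2a_j}p^{n-j},\qquad
\E[u_y]\geq\max_j e^{-a_j}p^{n-j}.
\]
For $j<n$, divide term $j$ of the sum by term $j+1$ of the maximum. For $j=n$, divide by term $n$. As $a_{j+1}-2a_j=r+1-j$,
\[
\frac{\E[u_y^2]}{\E[u_y]}\leq p\sum_{j<n}e^{r+1-j}+e^{-a_n}\leq5e^rp+\frac1K .
\]
The output $\perp$ contributes at most $1$ to \eqref{eq:discrete}. Therefore
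\[
1+I_{\chi^2}(W;S)\leq\tfrac12(5e^r+1)+1\leq e^R .
\]

\subsection{Upper bound for $t>2$}

Let $P_W^\mu(E)\geq\gamma$, and let $\mu'$ be any distribution. For $x\geq1$, draw each sample from $\mu$ with probability $1/(1+x)$ and from $\mu'$ otherwise. The number of samples drawn from $\mu$ has a law $\pi$ with
\[
2^{-n}x^{-k}\leq\pi(k)\leq\tbinom nkx^{-k}.
\]
Let $p_k$ be the probability that $W\in E$ given that this number is $k$. It does not depend on $x$. Moreover $p_n\geq\gamma$ and $p_0=P_W^{\mu'}(E)$. By data processing and \eqref{eq:discrete},
\[
\sum_k\pi(k)p_k^t\leq e^R\Big(\sum_k\pi(k)p_k\Big)^{t-1}.
\]

Put $C_2=e^R2^{nt}$ and $H=G/C_2$. Using the last inequality with $x^t$ in place of $x$ gives $G(x)^t\leq C_2G(x^t)^{t-1}$, that is,
\[
H(x^t)\geq H(x)^q\quad\text{for all }x\geq1 .
\]
Start from $x=(C_2/\gamma)^{1/n}>1$, for which $H(x)\geq x^{-2n}$. Iterating gives $G(x^{t^i})\geq x^{-2nq^i}$ for all $i$.

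Let $i$ be the least integer with $(t-1)^i>2n$. Then $2nq^i<t^i$, so $G(x^{t^i})>x^{-t^i}$, and the maximum defining $G(x^{t^i})$ is attained at $k=0$. Also $q^i\leq q(2n)^\kappa\leq2(2n)^\kappa$. Hence
\[
P_W^{\mu'}(E)\geq(\gamma/C_2)^{4(2n)^\kappa}.
\]
Fix $\mu'$ and sum this over the disjoint sets of a code. We obtain
\[
\log K_\gamma(A)\leq4(2n)^\kappa\big(R+nt\log2+\log(1/\gamma)\big).
\]

\subsection{Lower bound for $t>2$}

For $n\geq n_0(t,1/4)$, apply Proposition~\ref{prop:select} with $\beta=1/4$ and $r=R/(2t)$. If $R_0$ is large enough, then $R_t(A)\leq R$, and point masses form a $\frac12$-code of the required size.

For smaller $n$ it suffices to achieve $\log K\geq c_tR$. Output $Z_1\in[K]$ with probability $1/2$, and a uniform element of $[K]$ otherwise. The density ratio is at most $2K$, so $R_t(A)\leq(t-1)\log(2K)$. \qed

\section{Proof of Proposition~\ref{prop:select}}\label{app:select}

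\subsection{The algorithm}

Put $\xi=\sqrt q-1\in(0,1)$ and $b=\xi n/(200t)$. Choose $n_0\geq2$ so that $n^2e^{-b}\leq\beta$ for all $n\geq n_0$. Define
\[
k_0=\lfloor n/2\rfloor,\qquad k_{j+1}=\Big\lfloor\frac{k_j-1}{t-1}\Big\rfloor,
\]
and stop at the first index $J$ with $k_J=0$. Then $1\leq J\leq n$.

For $t=2$ we have $q^J=2^{\lfloor n/2\rfloor}$. For $t>2$, put $\tau=t/(t-2)$. Then $k_{j+1}+\tau\geq(k_j+\tau)/(t-1)$, so $(t-1)^J\geq k_0/\tau$ and $q^J\geq(k_0/\tau)^\kappa$. In both cases, for a small enough $c_t$, the hypothesis on $K$ implies
\begin{equation}\label{eq:Ksmall}
\log K\leq(b+r)q^J .
\end{equation}

Let $a_j=b+(b+r)q^j$, so that $ta_j-(t-1)a_{j+1}=b$. For $0\leq k\leq n$ define
\begin{align*}
\varphi(k)&=\exp\Big(-\frac{\xi\,(0.7n-k)_+^2}{tn}\Big),\\
u_0(k)&=\varphi(k)\,\one\{k\geq k_0\},\\
u_j(k)&=e^{-a_j}\,\one\{k\geq k_j\}\qquad(1\leq j\leq J),
\end{align*}
and let $u=\max_{0\leq j\leq J}u_j$. Let $N_y$ be the number of occurrences of $y$ in the input. The algorithm outputs $y$ with probability $(1-2\beta)u(N_y)$, and $\perp$ with the remaining probability.

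We check that these probabilities are valid. At most one symbol has $N_y>n/2$, and $u\leq1$. Each symbol with $1\leq N_y\leq n/2$ has $u(N_y)\leq e^{-b}$. By \eqref{eq:Ksmall}, the absent symbols have total weight at most $Ke^{-a_J}\leq e^{-b}$. Hence $\sum_yu(N_y)\leq1+\beta$, and $\perp$ has probability at least $\beta$ on every input. Property (i) holds because $u(k)=1$ for $k\geq0.7n$.

\subsection{Two binomial estimates}

Let $N$ be binomial with parameters $n$ and $p>0$, and write $F(k)=\Pr[N\geq k]$. The first estimate is
\begin{equation}\label{eq:tails}
F(k_j)\leq np\,F(k_{j+1})^{t-1}\qquad(0\leq j<J).
\end{equation}
Indeed, $F$ is log-concave with $F(0)=1$. Therefore $F(k_j)\leq F(1)F(k_j-1)$, and $F(k)^{1/k}$ is nonincreasing for $k\geq1$. Now use $F(1)\leq np$ and $k_j-1\geq(t-1)k_{j+1}\geq k_{j+1}$. If $k_{j+1}=0$, the bound $F(1)\leq np$ alone suffices.

The second estimate is
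\begin{equation}\label{eq:gauss}
\E[\varphi(N)^t]\leq2\,\E[\varphi(N)]^{t-1}.
\end{equation}
To prove it, put $X=(N-np)/\sqrt n$ and
\[
V=\frac{(0.7n-N)_+}{\sqrt n},\qquad v=\frac{(0.7n-np)_+}{\sqrt n}.
\]
Since $|V-v|\leq|X|$,
\[
\frac{v^2}{1+\xi}-\frac{X^2}{\xi}\leq V^2\leq(1+\xi)\Big(v^2+\frac{X^2}{\xi}\Big).
\]
Hoeffding's lemma gives $\E[e^{\lambda X}]\leq e^{\lambda^2/8}$. Averaging over a centered Gaussian $\lambda$ of variance $2$ gives $\E[e^{X^2}]\leq\sqrt2$. Hence
\[
\E[\varphi(N)^t]=\E[e^{-\xi V^2}]\leq\sqrt2\,e^{-\xi v^2/(1+\xi)}.
\]
By Jensen's inequality, $\E[X^2]\leq1/4$ and $q=(1+\xi)^2$,
\[
\E[\varphi(N)]^{t-1}\geq e^{-\xi\E[V^2]/q}\geq e^{-\xi v^2/(1+\xi)-1/4}.
\]
As $\sqrt2\,e^{1/4}<2$, this proves \eqref{eq:gauss}.

\subsection{The information bound}

In \eqref{eq:discrete}, the output $\perp$ contributes at most $P_W^\mu(\perp)^{2-t}\leq\beta^{2-t}$. A symbol $y$ with $\mu(y)=p$ contributes at most $\sum_{j=0}^JT_j$, where
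\[
T_j=\frac{\E[u_j(N)^t]}{\E[u(N)]^{t-1}} .
\]
Since $u\geq u_J=e^{-a_J}$, we have $T_J\leq e^{-a_J}\leq1/K$. The other terms vanish if $p=0$, so assume $p>0$.

For $1\leq j<J$, the bound $u\geq u_{j+1}$ and \eqref{eq:tails} give
\[
T_j\leq e^{-ta_j+(t-1)a_{j+1}}\,np=ne^{-b}p .
\]

It remains to bound $T_0$. If $p\geq1/2$, then $F(k_0)\geq1/2$. As $\varphi$ is nondecreasing, $\E[u_0(N)]\geq\frac12\E[\varphi(N)]$. So \eqref{eq:gauss} gives $T_0\leq2^t\leq2^{t+1}p$.

Suppose that $p<1/2$. By the monotone likelihood ratio property, $\Pr[N\geq0.6n\mid N\geq k_0]$ is nondecreasing in $p$. At $p=1/2$ it is at most $2e^{-n/50}\leq2e^{-2tb}$, by Hoeffding's inequality. For $k<0.6n$ we have $\varphi(k)^t\leq e^{-\xi n/100}=e^{-2tb}$. Thus $\E[u_0(N)^t]\leq3e^{-2tb}F(k_0)$. Using $u\geq u_1$, \eqref{eq:tails} and $(t-1)a_1=(2t-1)b+tr$, we get
\[
T_0\leq3ne^{-b}e^{tr}p .
\]

Summing over all outputs,
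\[
1+\It(W;S)\leq\beta^{2-t}+1+n^2e^{-b}+2^{t+1}+3ne^{-b}e^{tr}.
\]
Since $n^2e^{-b}\leq1$, this proves (ii). \qed

\section{Proof of Theorem~\ref{thm:tasks}}\label{app:tasks}

We combine Theorem~\ref{thm:threshold} with three lemmas that adapt known techniques. These are soft covering~\cite{HV}, voting under a shared seed~\cite{BGH,KKMV}, and Feinstein's maximal code construction~\cite{Fei}.

We also use correlated sampling~\cite{AS}: countably many distributions can be coupled so that any two of the variables differ with probability at most twice their total variation distance. Taking the coupled family as the seed shows that
\begin{equation}\label{eq:corr}
\sup_\mu\E\big[\TV(P_{W|S},P_{W|S'})\big]\leq\rho/2
\end{equation}
implies $\rho$-replicability.

Densities are taken with respect to a fixed mixture of the countably many laws $P_{W|S=s}$. We write $p(\cdot|s)$ and $p^\mu$ for the densities of $P_{W|S=s}$ and $P_W^\mu$.

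\begin{lemma}\label{lem:average}
Let $A$ have finite $f$-information, where $f(x)/x\to\infty$, and let $\beta\in(0,1)$. There is an $r$ with the following property. The algorithm $A_1$ that runs $A$ on a uniformly chosen one of $r$ independent training sets is $4\beta$-replicable, has the same output law as $A$, and satisfies
\[
\E\big[\TV(P^{A_1}_{W|S},P_W^\mu)\big]\leq\beta\quad\text{for all }\mu .
\]
If $I(W;S)\leq B$ for all $\mu$, one can take $r=\lceil\beta^{-2}e^{2(B+1)/\beta}\rceil$.
\end{lemma}
\begin{proof}
We first find $\lambda$ and probability densities $g_\mu$ such that
\begin{equation}\label{eq:dom}
\E\int\big(p(\cdot|S)-\lambda g_\mu\big)_+\leq\beta/2\quad\text{for all }\mu .
\end{equation}
Normalize $f$ to be nonnegative. Take $\tilde A$ from Lemma~\ref{lem:baire}, let $\tilde B$ bound its $f$-information, and let $g_\mu$ be its output density. Since $p\leq\eta^{-n}\tilde p$, the left side of \eqref{eq:dom} is at most
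\[
\eta^{-n}\tilde B\sup_{x\geq\eta^n\lambda}\frac{x}{f(x)},
\]
which tends to zero as $\lambda\to\infty$.

If $I(W;S)\leq B$, take $g_\mu=p^\mu$ instead. The positive part of $\log(p(W|S)/p^\mu(W))$ has mean at most $B+1$. By Markov's inequality the left side of \eqref{eq:dom} is at most $(B+1)/\log\lambda$, so $\lambda=e^{2(B+1)/\beta}$ works.

Write $p=p'+p''$ with $p'=\min(p,\lambda g_\mu)$, and let a bar denote the average over the $r$ training sets. Pointwise, $\mathrm{Var}(p')\leq\lambda g_\mu\E[p']$. The Cauchy--Schwarz inequality and \eqref{eq:dom} therefore give
\[
\E\int|\bar p'-\E[p']|\leq\sqrt{\lambda/r},\qquad
\E\int|\bar p''-\E[p'']|\leq\beta .
\]
Taking $r=\lceil\lambda/\beta^2\rceil$ proves the bound on $\TV$. Replicability follows from the triangle inequality and \eqref{eq:corr}.
\end{proof}

\begin{lemma}\label{lem:majority}
Let $A$ be $\rho$-replicable with $n$ samples, let $1<t<2$, and let $k=\lceil1/(2-t)\rceil$. There is an algorithm with $(2k-1)n$ samples which, for every $\mu$, has $\It(W;S)\leq4$ and an output law within $2\rho$ of that of $A$.
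\end{lemma}
\begin{proof}
Run $A$ with one seed on $2k-1$ independent training sets, obtaining $Y_1,\dots,Y_{2k-1}$. Output the value that occurs at least $k$ times, or $\perp$ if there is none. The output differs from $Y_1$ only if at least $k$ of the other values differ from $Y_1$. By Markov's inequality this has probability at most $2\rho$.

Given the seed, the algorithm is deterministic and the $Y_i$ are i.i.d.\ with some discrete law $\pi$. A value $w$ is output with probability $P(w)\leq(4\pi(w))^k$. Hence $P(w)^{2-t}\leq P(w)^{1/k}\leq4\pi(w)$, and \eqref{eq:discrete} gives $1+\It\leq5$. This bound survives averaging over the seed, by convexity, and replacing $\perp$ by a fixed hypothesis, by data processing.
\end{proof}

\begin{lemma}\label{lem:prior}
Let $0<\gamma\leq1/2$ and let $K>K_\gamma(A)$ be an integer. There is a finite mixture $Q$ of output laws of $A$ such that, for all $\mu$ and $E$,
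\[
P_W^\mu(E)\geq2\gamma\quad\Longrightarrow\quad Q(E)\geq\gamma/K^2 .
\]
\end{lemma}
\begin{proof}
Choose pairs $(\mu_j,F_j)$ for as long as possible, subject to $P_W^{\mu_j}(F_j)\geq2\gamma$ and $P_W^{\mu_i}(F_j)\leq\gamma/K$ for all $i<j$. If $K$ pairs could be chosen, the sets $F_i\setminus\bigcup_{i<j\leq K}F_j$ would form a $\gamma$-code of size $K$. So the process stops earlier. Let $Q$ be the average of the chosen laws $P_W^{\mu_i}$. A pair $(\mu,E)$ with $P_W^\mu(E)\geq2\gamma$ cannot be appended, so $P_W^{\mu_i}(E)>\gamma/K$ for some $i$.
\end{proof}

Part (a) of the theorem now follows. Lemma~\ref{lem:average} gives one direction. Lemma~\ref{lem:majority} gives the other, because $f(x)\leq C(1+x^t)$ for some $t\in(1,2)$.

For part (b), a purely private algorithm satisfies $P_{W|S=s}\leq e^nP_W^\mu$ for all $s$ and $\mu$. Hence its $f$-information is at most $\max_{[0,e^n]}f$.

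Conversely, let $A$ have finite $f$-information and fix $\beta\in(0,1)$. By Theorem~\ref{thm:threshold}, $K_{\beta/2}(A)<\infty$. By Lemma~\ref{lem:prior}, there are a distribution $Q$ with density $g$ and a number $\lambda$ such that $Q(E)\leq1/\lambda$ implies $P_W^\mu(E)<\beta$ for all $\mu$. Taking $E=\{p^\mu>\lambda g\}$ gives $\int(p^\mu-\lambda g)_+\leq\beta$. The conditional density $p_1$ of the algorithm $A_1$ of Lemma~\ref{lem:average} therefore satisfies
\[
\E\int\big(p_1(\cdot|S)-\lambda g\big)_+\leq2\beta\quad\text{for all }\mu .
\]

Let $p_2(\cdot|s)$ be $\min(p_1(\cdot|s),\lambda g)$ plus the multiple of $g$ that makes it a probability density. Then $p_2\leq(\lambda+1)g$. Given $r'\geq(\lambda+1)/\beta$ independent training sets for $A_1$, draw the output from
\[
\beta g+\frac{1-\beta}{r'}\sum_{j=1}^{r'}p_2(\cdot|S_j).
\]
This density is at least $\beta g$, and changing one sample changes it by at most $\beta g$. So the algorithm is purely private. Its output law is within $3\beta$ of $P_W^\mu$ for every $\mu$. \qed

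\section{Proof of Theorem~\ref{thm:class}}\label{app:class}

We use three published results about classes on countable domains.
\begin{enumerate}
\item[(F1)] If $d<\infty$, then for all $\alpha,\epsilon_0,\delta\in(0,1)$ there is an $(\epsilon_0,\delta)$-differentially private $\alpha$-learner with outputs in $\cH$ that uses $\epsilon_0^{-1}\mathrm{poly}(d,1/\alpha,\log\frac1{\epsilon_0\delta})$ samples~\cite{GGKM,ABMS}.
\item[(F2)] If $\cH$ has an $\epsilon$-replicable $\epsilon$-learner for every $\epsilon>0$, then $d<\infty$~\cite{ALMM,BGH,KKMV}; see also~\cite{MSS}.
\item[(F3)] If $D<\infty$, then $d<\infty$~\cite{BNS,FX}.
\end{enumerate}

\subsection{Part (a)}

Put $\alpha=\epsilon/8$.

\emph{Step 1: a replicable learner with outputs in $\cH$.} Privacy is known to imply replicability~\cite{BGH,KKMV}. We include a short proof of the version we need. Take the learner of (F1) with $\delta=\epsilon_0^2$, and let $n_1$ be its sample size. Let $p,p'$ be its output densities on training sets that differ in one sample. Where $p\geq p'$,
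\[
(\sqrt p-\sqrt{p'})^2\leq2(e^{\epsilon_0/2}-1)^2p'+2(p-e^{\epsilon_0}p')_+ ,
\]
and the symmetric bound holds elsewhere. Hence
\[
\int(\sqrt p-\sqrt{p'})^2\leq\epsilon_0^2+4\delta=5\epsilon_0^2 .
\]
The Efron--Stein inequality, applied to $\sqrt{p(w|S)}$ for each $w$, gives
\[
\E\int\Big(\sqrt{p(\cdot|S)}-\sqrt{p(\cdot|S')}\Big)^2\leq5n_1\epsilon_0^2 .
\]
So the left side of \eqref{eq:corr} is at most $\epsilon_0\sqrt{5n_1}$. By (F1), this is at most $\alpha/2$ for some $\epsilon_0=1/\mathrm{poly}(d,1/\alpha)$. We obtain an $\alpha$-replicable $\alpha$-learner $a(S,U)$ with outputs in $\cH$ and $n_1=\mathrm{poly}(d,1/\alpha)$.

For $t<2$, Lemma~\ref{lem:majority} completes the proof. Assume from now on that $t\geq2$ and $D<\infty$.

\emph{Step 2: reducing the range.} Following Feldman and Xiao~\cite{FX}, we construct a random map $\Phi:\cH\to\mathcal{W}$ such that
\begin{equation}\label{eq:Phi}
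\Pr[\Phi(h)(x)\neq h(x)]\leq\alpha\quad\text{for all }h,x,
\end{equation}
and whose range always has at most $K$ elements, where $\log K\leq C_\epsilon(1+D)$.

Let $\zeta=e^{-D-1}$. Choose $Q$ that gives mass at least $\zeta$ to every set $\{w:\nu(w\neq h)\leq1/4\}$. The probability densities $g\leq1/\zeta$ with respect to $Q$ form a convex, weakly compact subset of $L^2(Q)$. Fix $h$. For each finitely supported $\nu$, conditioning $Q$ on the set above gives such a density with $\int\nu(w\neq h)\,g\,dQ\leq1/4$. By the minimax theorem, a single density $g_h\leq1/\zeta$ satisfies
\[
\int\one\{w(x)\neq h(x)\}\,g_h\,dQ\leq1/4\quad\text{for all }x .
\]

Draw a list of $\lceil3/\zeta\rceil$ independent hypotheses from $Q$. Given $h$, accept each listed $w$ with probability $\zeta g_h(w)$. Return the first accepted hypothesis, or the first on the list if none is accepted. At each $x$, the result differs from $h$ with probability at most $1/4+e^{-3}<0.3$. Let $\Phi(h)$ be the pointwise majority of $O(\log(1/\alpha))$ independent repetitions, with all lists and coins drawn in advance. Hoeffding's inequality gives \eqref{eq:Phi}. The value $\Phi(h)$ is determined by one index in each list, which bounds the range.

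\emph{Step 3: selection.} Draw $U$ and $\Phi$ once. On $n_2$ independent training sets of size $n_1$, compute $Y_i=\Phi(a(S_i,U))$. Apply Proposition~\ref{prop:select} to $Y_1,\dots,Y_{n_2}$, with the range of $\Phi$ as alphabet, $\beta=\alpha$ and $r=0$. Replace $\perp$ by a fixed hypothesis. The proposition applies with some $n_2\leq C_{t,\epsilon}\psi_t(D)$, since $1/(1+\kappa)=\log(t-1)/\log t$ for $t>2$.

Given $(U,\Phi)$, the $Y_i$ are i.i.d. Property (ii), data processing and convexity give
\[
R_t(A)\leq\log(2^{t+1}+\alpha^{2-t}+5).
\]
By replicability and Markov's inequality, $Y_1$ occurs at least $0.7n_2$ times except with probability $4\alpha$. So the output equals $Y_1$ except with probability $6\alpha$. By \eqref{eq:Phi}, the expected excess risk of $Y_1$ is at most $2\alpha$. That of the output is therefore at most $8\alpha=\epsilon$. The total sample size is $n_1n_2$.

\subsection{Parts (b), (c) and (d)}

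Let $A$ be a $\frac18$-learner. For $h\in\cH$ and a distribution $\nu$, let $\mu$ be the law of $(X,h(X))$ with $X\sim\nu$. Markov's inequality gives
\[
P_W^\mu\{w:\nu(w\neq h)\leq1/4\}\geq1/2 .
\]
Lemma~\ref{lem:prior} with $\gamma=1/4$ now yields
\begin{equation}\label{eq:Dcode}
D\leq\log4+2\log\big(K_{1/4}(A)+1\big).
\end{equation}

Part (b) is trivial for $t<2$. If $R_t(A)\leq an$, then \eqref{eq:Dcode} and Theorem~\ref{thm:law} give $D\leq C_a2^nn\log(n+1)$ for $t=2$, and $D\leq C_{t,a}n^{1+\kappa}$ for $t>2$. This proves (b).

If $D=\infty$, then $K_{1/4}(A)=\infty$ by \eqref{eq:Dcode}, and Theorem~\ref{thm:threshold} gives (c).

In (d), sufficiency follows from (a) and (F3). Necessity follows from Lemma~\ref{lem:average} and (F2) when $t<2$, and from (c) when $t\geq2$. \qed

\section{Proof of Proposition~\ref{prop:MI}}\label{app:MI}

For part (a), apply Lemma~\ref{lem:average} with $\beta/8$ in place of $\beta$, and then Lemma~\ref{lem:majority}.

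For part (b), let $\mathbb{G}$ be the group of finitely supported binary sequences under addition modulo two. Put $k=\lfloor e^{B/n-2}\rfloor$, and take $B$ large enough that $k\geq4n^2$. A data point consists of a \emph{name} $i\in[k]$ and, for every $n$-element set $T\subseteq[k]$ containing $i$, a \emph{$T$-share} in $\mathbb{G}$.

The algorithm $A$ receives $n$ points. If their names are distinct and form the set $T$, and their $T$-shares sum to zero, it outputs $T$ together with these shares, ordered by name. Otherwise it outputs $\perp$.

\emph{The mutual information of $A$.} The names have entropy at most $n\log k$. Given distinct names, the relevant shares $s_1,\dots,s_n$ are independent, with some laws $\nu_1,\dots,\nu_n$. The conditional entropy of $W$ is then at most
\[
\frac1e+\sum_{i=1}^n\sum_{s\in\mathbb{G}}\nu_i(s)\log\frac1{\nu_i(s)}\,\Pr\Big[\sum_{j\neq i}s_j=s\Big].
\]
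Since $x\log(1/x)\leq1/e$, this is at most $(n+1)/e$. Hence $I(W;S)\leq n\log k+2n\leq B$ for every $\mu$.

\emph{The lower bound.} Suppose that $A'$ uses $N\leq\sqrt k/2$ samples, and that its output law is within $1/2$ of that of $A$ for every $\mu$. We show that $R_t(A')=\infty$.

Fix a subgroup $\mathbb{G}_M$ of size $M$. For each $T$, independently draw a uniform zero-sum vector $\omega_T\in\mathbb{G}_M^T$. Let $\mu_\omega$ be uniform on the $k$ data points that carry these shares. Under $\mu_\omega$, the algorithm $A$ outputs a pair of the form $(T,\omega_T)$ with probability at least $1-n^2/(2k)\geq7/8$. So $A'$ does so with probability at least $3/8$. With probability at least $1/4$, it does so and its $N$ samples also have distinct names.

By averaging, we can fix one set $T$ and all $\omega_{T'}$ with $T'\neq T$ so that the following holds. With probability at least $c=\frac14\binom kn^{-1}$, over $\omega_T$, the samples and the algorithm, the names are distinct and $A'$ outputs $(T,\omega_T)$. The constant $c$ does not depend on $M$.

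Let $\mu'$ choose a uniform name, use the fixed shares for all $T'\neq T$, and draw the $T$-share, if there is one, uniformly from $\mathbb{G}_M$. We generate $N$ i.i.d.\ samples from $\mu'$ as follows. Draw $X$ uniformly from $\mathbb{G}_M^T$. Give the first sample with name $i\in T$ the $T$-share $X_i$, and give later samples with that name fresh $T$-shares. Then $X\to S\to W$ is a Markov chain.

The vector $X$ sums to zero with probability $1/M$. Conditionally on this, and on the event that the names are distinct, the experiment coincides with the previous one with $\omega_T=X$. Hence $\Pr[W=(T,X)]\geq c/M$. If $W$ and $X$ were independent, this probability would be at most $M^{-n}$. H\"older's inequality and data processing give
\[
\frac cM\leq\big(1+\It(W;S)\big)^{1/t}M^{-n/q}.
\]
Since $n>q$ and $M$ can be arbitrarily large, $R_t(A')=\infty$. Bounded power information therefore requires $N>\sqrt k/2$, which exceeds $e^{B/(3n)}$ for large $B$. \qed

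\end{document}
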